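# On the Computational Price of Positive Weights in Noisy Winner-Take-All Circuits

Claude

*Autonomous unpublished manuscript*

Maass (2000) showed that winner-take-all, applied to sums with positive weights, can replace threshold circuits with weights of both signs. We determine what remains of this equivalence for boolean inputs when every sum is multiplied by an independent log-normal gain of relative size $\varepsilon\le 1/2$. This includes the sums that count competitors in $k$-winner-take-all and soft winner-take-all. Such noise does not affect signed threshold circuits at all. With positive weights, and with arbitrary activation functions, the optimal size of a circuit of depth $d\ge2$ for the majority of an odd number $n$ of bits becomes

$$\exp\Big(\Theta\big(\min\{(\varepsilon n)^{1/(d-1)},\,(\varepsilon^d n)^{2/(d-1)}\}\big)\Big),$$

up to polynomial factors in $n$.

The lower bound follows from a form of Weber's law that holds for all such circuits. For inverse polylogarithmic or constant noise, we also show that polynomial size and constant depth yield exactly the class $\mathrm{AC}^0$. At fixed noise and depth, parity needs size $2^{n^{\Omega(1)}}$ even if a perfect $k$-winner-take-all gate is allowed at the output. The main tool is a switching lemma for positive weighted sums.

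## 1 Introduction

Excitation and inhibition play different roles in the cortex, whereas most neural network models treat positive and negative weights alike. This led Maass (2000) to ask what a circuit loses if all its weighted sums have positive weights. He proved that nothing is lost, provided that the sums compete in a $k$-winner-take-all ($k$-WTA) gate, which marks its $k$ largest inputs. One such gate absorbs two layers of threshold gates, with polynomial overhead if their weights are polynomially bounded integers.

His construction removes negative weights by adding a common sum to all competitors, so the competition has to resolve small differences between large quantities. But errors in physical systems often grow with the signal. Cortical responses show multiplicative gain fluctuations (Goris, Movshon, & Simoncelli, 2014), and transistor mismatch rescales currents in subthreshold VLSI (Andreou et al., 1991). One might hope to overcome such errors by redundancy, by other activation functions, or by a different construction. We show that at constant depth none of these suffices, and we compute the price.

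Fix $0<\varepsilon\le1/2$. A *positive circuit with gain noise $\varepsilon$* is a finite feedforward circuit whose nodes are input bits $x_1,\dots,x_n$ and gates. A *synapse* has the value $f(u,v)$, where $u,v$ are earlier nodes and $f:[0,\infty)^2\to[0,\infty)$ is an arbitrary Borel function. Weights, nonnegative biases, and activation functions are all absorbed into these functions. There are two kinds of gates, both of unbounded fan-in:

$$\text{sum gate: } e^{\varepsilon Z}\sum_j f_j(u_j,v_j),\qquad\qquad \text{max gate: }\max_j f_j(u_j,v_j).$$

Each sum gate has its own independent standard normal variable $Z$. Max gates and synapses are exact. The output is a synapse with values in $[0,1]$, and $P(x)$ denotes its expectation on input $x$. The circuit *computes* a boolean function if its output is binary and is correct with probability at least $2/3$ on every input. Inputs have level 0, and the level of a gate is one more than the highest level that it reads. The *depth* is the highest level, and the *size* is the number of gates.

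A competitive stage occupies two levels, of which the first forms the sums $u_i$. Hard winner-take-all then compares $u_i$ with $\max_{j\ne i}u_j$. For $k$-WTA and soft winner-take-all, a sum gate counts the rivals that beat $u_i$ (or those that do not), and the output is a function of this noisy count. The model also contains divisive normalization. It even contains any neuron $\sigma(u-v)$ with nonnegative output whose excitation $u$ and inhibition $v$ are summed separately, each with its own gain.

What the model forbids is cancellation inside a large sum. If terms of both signs were allowed there, the gain would not change the sign of the sum, and one gate would simulate a threshold gate without error. Majority would then have size 1, parity would have depth 2 and size $n+1$, and polynomial size at constant depth would give all of $\mathrm{TC}^0$.

The closest earlier work is that of Hajnal, Maass, Pudlák, Szegedy, and Turán (1993). They showed that constant-depth threshold circuits tolerate unreliable gates, and they bounded the permissible imprecision of gates that behave unpredictably near their threshold. It is also classical that approximate counting is possible in $\mathrm{AC}^0$, the class of polynomial-size, constant-depth circuits of AND, OR, and NOT gates (Ajtai & Ben-Or, 1984). Our gates, however, are analog, have unbounded range, and need not respect any margin. A circuit may even use its noise to resolve differences far below $\varepsilon$, as one of our optimal constructions does.

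Our lower bound extends the $\mathrm{AC}^0$ bounds of Håstad (1986) and Boppana (1997). Kumar (2023) extended Håstad's method to gates that count exactly up to $k$, at a cost of order $k+\log s$ per layer for size $s$. Estimating a sum to relative accuracy $\varepsilon$ by sampling takes about $\varepsilon^{-2}$ samples, so this route suggests a cost of $\varepsilon^{-2}$ per layer. We show that the true cost is of order $\log s+\sqrt{\log s}/\varepsilon$. For comparison, the bounds for noise-free threshold and sigmoidal circuits of arbitrary constant depth in Impagliazzo, Paturi, and Saks (1997) and Li, Reichman, Williams, and Wu (2026) are small polynomials.

Section 2 proves the lower bound, and section 3 matches it. Section 4 allows a perfect competitive gate at the output. Section 5 identifies the functions that remain efficiently computable.

## 2 Every Noisy Positive Circuit Obeys Weber's Law

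Weber's law says that the smallest detectable change of a quantity is proportional to that quantity. We prove that positive circuits cannot do better. For $n$ inputs and size at most $s\ge1$, put

$$\lambda=\ln(2sn),\qquad L=\lambda+\frac{\sqrt\lambda}{\varepsilon}.$$

**Theorem 1.** *There is an absolute constant $c\ge1$ with the following property. Consider a positive circuit with gain noise $\varepsilon$, size at most $s$, and depth at most $d\ge1$. Let $0\le a<n$. Choose $x$ uniformly among the inputs with $a$ ones, and obtain $x'$ by changing a uniformly chosen zero to one. Then*

$$\mathbb E\,|P(x)-P(x')|\le\frac{K}{\min\{a+1,\,n-a\}},\qquad\text{where } K=\frac{c^dL^{d-1}}{\varepsilon}.$$

**Remark 1.** The theorem remains true in the presence of additional independent noise in the synapses, since one can condition on it. It applies to recurrent circuits by unrolling, provided that the gains are drawn afresh at each step.

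A circuit with binary output *discriminates $a$ from $b$* if it rejects each input with at most $a$ ones and accepts each input with at least $b$ ones, in both cases with probability at least $2/3$.

**Corollary 1.** *If the circuit discriminates $a$ from $b$, where $1\le a<b\le(n+1)/2$, then $\ln(b/a)\ge1/(3K)$. If $d\ge2$ and the circuit computes parity, or majority for odd $n$, then*

$$s\ge\frac{e^{\Omega(H)}}{2n},\qquad H=\min\{(\varepsilon n)^{1/(d-1)},\,(\varepsilon^dn)^{2/(d-1)}\},$$

*with an absolute implied constant.*

**Corollary 2.** *For $n\ge2$ and $0<\gamma<1$, the function $P$ can be learned to mean square error $\gamma$, with probability at least $2/3$, from uniformly random inputs and the circuit's noisy responses, in time $n^{O(1+K/\gamma)}$.*

The proof has three ingredients. First, once most inputs are fixed at random, a few queries determine a positive sum up to a small relative error. Second, a few further queries suffice to sample its noisy value exactly, although the sum itself remains unknown. Third, these two facts can be applied level by level.

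A *term* is a conjunction of literals on distinct variables, possibly empty. Let $T_1,\dots,T_N$ be terms with at most $\tau\ge1$ literals and with weights $w_j>0$. A partial assignment $\sigma$ leaves each term satisfied, falsified, or open. Let $r_j(\sigma)$ be the number of unassigned variables of $T_j$, and put

$$A(\sigma)=\sum_{T_j\text{ satisfied}}w_j,\qquad B(\sigma)=\sum_{T_j\text{ open}}w_j2^{r_j(\sigma)}.$$

For $0<\eta\le1/2$, call $\sigma$ *settled* if $B(\sigma)\le\eta A(\sigma)$. The *settling procedure* repeats the following round until its assignment is settled. It picks an open term $T_j$ with probability $w_j2^{r_j(\sigma)}/B(\sigma)$, queries the unassigned variables of that term, and adds the answers to $\sigma$. A *$p$-random* set contains each variable independently with probability $p$.

**Lemma 1.** *Let $X$ be a uniformly random input, and let $J$ be an independent $p$-random set with $p=\eta/(100\tau)$. Start the settling procedure from the values of $X$ outside $J$, and answer its queries according to $X$. For each integer $t\ge1$, it makes more than $t$ queries with probability at most $e^{-t}$.*

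**Proof.** We adapt Razborov's (1995) encoding proof of the switching lemma, using a randomized decoder. Let $\mu$ be the law of the initial partial assignment.

A run consists of an initial assignment $\rho$, chosen terms $T_{j_1},\dots,T_{j_m}$, and answers on the disjoint nonempty sets $V_1,\dots,V_m$ of queried variables. Let $\sigma_i$ be the assignment before round $i$, and let $Q=\sum_i|V_i|$. The answers in round $i$ have probability $2^{-|V_i|}$, so the run has probability

$$\mu(\rho)\prod_{i=1}^m\frac{w_{j_i}}{B(\sigma_i)}.\tag{2.1}$$

Let $\pi_i$ extend $\sigma_i$ by giving each $V_l$, $l\ge i$, the values required by $T_{j_l}$. Then $\pi_i$ satisfies $T_{j_i}$. Since $\sigma_i$ is not settled,

$$0<A(\pi_i)\le A(\sigma_i)+B(\sigma_i)\le\frac2\eta B(\sigma_i).$$

Also $\mu(\rho)=(2p/(1-p))^Q\mu(\pi_1)\le(4p)^Q\mu(\pi_1)$, and $m\le Q$. Hence expression 2.1 is at most

$$\Big(\frac{8p}{\eta}\Big)^{Q}\,\mu(\pi_1)\prod_{i=1}^m\frac{w_{j_i}}{A(\pi_i)}.\tag{2.2}$$

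The *advice* of the run lists three items for each query: the position of the variable in its term, the answer, and whether the query ends its round. At most $(4\tau)^Q$ advice strings describe $Q$ queries.

Fix an advice string and consider the following experiment. Draw $\pi_1$ from $\mu$. In round $i$, choose a term $T_j$ satisfied by $\pi_i$ with probability $w_j/A(\pi_i)$, and obtain $\pi_{i+1}$ by writing the advised answers into the advised positions of this term. Stop if a step is impossible.

Each run with this advice corresponds to an outcome $(\pi_1,j_1,\dots,j_m)$ of probability $\mu(\pi_1)\prod_iw_{j_i}/A(\pi_i)$. This outcome determines the sets $V_i$, and hence $\rho$ and the whole run. Distinct runs therefore give distinct outcomes. By expression 2.2, the runs with this advice have total probability at most $(8p/\eta)^Q$.

Thus exactly $Q$ queries occur with probability at most $(32p\tau/\eta)^Q=0.32^Q$. The sum over $Q>t$ is at most $e^{-t}$. ∎

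Call a nonnegative random variable $N$ *light* if $\Pr[N>r]\le Ce^{-r/C}$ for all $r\ge0$, with an absolute constant $C$. If $N_1,N_2,\dots$ are independent copies of a light variable, Chernoff's bound gives an absolute $c_1$ such that

$$\Pr[N_1+\dots+N_t>c_1t]\le e^{-t}\quad\text{for all integers }t\ge1.\tag{2.3}$$

If $N$ is also light and integer valued, then $N_1+\dots+N_N$ is light, however $N$ depends on the summands. Indeed, this sum exceeds $c_1t$ only if $N>t$ or the event in equation 2.3 occurs. So a light number of calls to a subroutine of light cost has light cost.

The next lemma uses standard devices for simulating one coin by another (see Keane & O'Brien, 1994; Nacu & Peres, 2005).

**Lemma 2.** *Given a coin that shows 1 with unknown probability $\nu\in[0,1]$, one can sample exactly from the normal law $\mathcal N(\nu,1)$ with a light number of tosses.*

**Proof.** Let $\varphi$ be the standard normal density, and write $z^\pm=\max\{\pm z,0\}$. Draw $z$ with density proportional to $\varphi(z)e^{z^+}$ and perform two tests.

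First toss the coin a Poisson number of times, with mean $|z|$. Require that all tosses show 1 if $z>0$, and that all show 0 if $z<0$. Then toss a Poisson number of pairs, with mean $1/2$, and require that no pair shows $(1,1)$. Both tests are passed with probability

$$\exp\big(-z^+(1-\nu)-z^-\nu-\nu^2/2\big).$$

In that case output $z$, and otherwise start again.

The product of this probability with $\varphi(z)e^{z^+}$ is $\varphi(z-\nu)$. So the output has the required law, and each attempt succeeds with a constant probability that does not depend on $\nu$. The cost of an attempt is light, because the proposal density has gaussian tails. ∎

For an integer $t\ge1$ and a sufficiently large absolute integer $c_0$, set

$$\eta=\min\{1/2,\ \varepsilon\sqrt t\},\qquad D=c_0t,\qquad \tau_1=2,\qquad\tau_\ell=2D\ \ (\ell\ge2).$$

**Lemma 3.** *Consider a positive circuit with gain noise $\varepsilon$ and size at most $s$. Let $h\ge0$ and $p=\prod_{\ell=1}^h\eta/(100\tau_\ell)$. There is a random seed $\omega$ that determines a $p$-random set $J$ and a function $\hat g:\{0,1\}^n\to[0,\infty)$ for each gate $g$ of level at most $h$, such that:*

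*(a) After the variables outside $J$ are fixed in any way, each $\hat g$ has a decision tree of depth at most $D$.*

*(b) Let $X$ be uniform and independent of $\omega$. There is a random vector $Y$ whose conditional law given $(X,J)$ is the joint law of these gates on input $X$, and*

$$\Pr[\,Y\ne(\hat g(X))_g\,]\le2se^{-t}.$$

**Proof.** Let $J_0=\{1,\dots,n\}$, let $J_\ell$ be an $\eta/(100\tau_\ell)$-random subset of $J_{\ell-1}$, and put $J=J_h$. The seed consists of these sets and of independent private randomness for each gate. We construct $\hat g$ by induction on its level $\ell$, so that it makes at most $D$ queries in $J_\ell$.

Fix $J_1,\dots,J_{\ell-1}$, the private randomness of the lower levels, and the input outside $J_{\ell-1}$. Replace the lower gates by their functions $\hat g$. Each synapse of $g$ is then a decision tree of depth at most $\tau_\ell$ on $J_{\ell-1}$. The leaves of these trees form a list of terms, each with a nonnegative value. We now sample the output of $g$, reading the variables outside $J_\ell$ free of charge.

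*Step 1. Max gates.* Number the terms in nondecreasing order of value, put $w_j=2^j$, and run the settling procedure. Every input satisfies some term, so $A>0$ at the end. If $j^*$ is the largest index of a satisfied term, then $A<2^{j^*+1}$. An open term of larger index would give $B>A$, which is impossible. The maximum is therefore the value of $T_{j^*}$.

*Step 2. Sum gates.* Discard the terms of value 0, use the other values as weights, and run the settling procedure. Let $S(x)$ be the sum, and let $A,B,r_j$ refer to the final assignment. If $A=0$, then $B=0$ and $S(x)=0$, so we output 0. Otherwise write

$$S(x)=A(1+\eta q).$$

We can toss a coin of bias $q$ as follows. Choose an open term $T_j$ with probability $w_j/(\eta A)$, query it, and report whether it is satisfied. With the remaining probability report 0. Since $\sum_{T_j\text{ open}} w_j2^{r_j}\le\eta A$, this is well defined, and the number $N$ of queries satisfies $\mathbb E\,2^N\le2$. So its cost is light.

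Next we construct a coin of bias

$$\nu=\frac{\ln(1+\eta q)}{\varepsilon\sqrt t}=\frac{\eta}{\varepsilon\sqrt t}\int_0^1\frac{q}{1+u\eta q}\,du.$$

Draw $u$ uniformly from $[0,1]$. Count the successes before the first failure in trials with success probability $u\eta q\le1/2$. Each trial uses at most one $q$-coin, and the count is even with probability $1/(1+u\eta q)$. Report 1 if and only if the count is even, a further $q$-coin shows 1, and a coin of known bias $\eta/(\varepsilon\sqrt t)\le1$ shows 1. This again has light cost.

Now use lemma 2 to draw $t$ independent samples $G_1,\dots,G_t$ from $\mathcal N(\nu,1)$. Then $G=(\varepsilon/\sqrt t)\sum_iG_i$ is normal with mean $\ln(1+\eta q)$ and variance $\varepsilon^2$. We output $Ae^G$, which has exactly the law of $e^{\varepsilon Z}S(x)$. By equation 2.3, for large enough $c_0$ this sampling takes more than $(c_0-1)t$ queries with probability at most $e^{-t}$.

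*Step 3. Truncation.* Define $\hat g$ by the procedure of step 1 or 2, but abort with value 0 before query $D+1$. This gives (a). The data that determine the terms and weights are independent of the values of $X$ on $J_{\ell-1}$ and of the subsampling that produces $J_\ell$. By lemma 1 and step 2, each gate therefore aborts on $X$ with probability at most $2e^{-t}$.

Define $Y$ level by level. If no lower gate has aborted, use the untruncated samples. Otherwise evaluate the gates on the lower entries of $Y$ with fresh noise. In both cases the new entries have the correct joint law, conditionally on $X$, the sets $J_\ell$, and all randomness of the lower levels. Hence $Y$ has the law required in (b). It equals $(\hat g(X))_g$ unless some gate aborts. ∎

**Proof of Theorem 1.** There are four steps.

*Step 1. Reduction to the middle of the cube.* Put $m=\min\{a+1,n-a\}$, and keep a random set of $2m-1$ variables. Fix the others to 0 if $m=a+1$, and to 1 otherwise. A uniformly random edge between weights $m-1$ and $m$ in this subcube has the distribution of $(x,x')$. We may therefore assume that $n=2m-1$ and $a=m-1$.

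*Step 2. The lower levels.* Apply lemma 3 with $h=d-1$ and $t=\lceil\ln(2s(n+1)^2)\rceil=O(\lambda)$. The output reads at most two nodes, which we call the top gates. If such a node has level below $d$, we pass it through a max gate with one synapse.

Let $P_\omega(x)$ be the expected output when the lower gates take the values $\hat g(x)$ and the top gates use fresh noise. Put $\bar P_J(x)=\mathbb E[P_\omega(x)\mid J]$. By lemma 3(b),

$$\mathbb E\,|P(X)-\bar P_J(X)|\le(n+1)^{-2}.\tag{2.4}$$

*Step 3. The top level.* Fix $\omega$ and the variables outside $J$. As before, the synapses of a top gate give terms with at most $\tau_d$ literals. We define numbers $\kappa(x,i)\ge0$ for $i\in J$ such that

$$\sum_{i\in J}\kappa(x,i)\le\tau_d.\tag{2.5}$$

For a sum gate, $\kappa(x,i)$ is the fraction of $S(x)$ contributed by satisfied terms that contain variable $i$, and it is 0 if $S(x)=0$. For a max gate, choose for each $x$ a satisfied term of largest value, and let $\kappa(x,i)$ indicate whether that term contains variable $i$.

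Suppose that $x$ and $x'$ differ only in variable $i\in J$. We claim that the laws of the gate on these two inputs have total variation distance at most

$$\big(\kappa(x,i)+\kappa(x',i)\big)/\varepsilon.\tag{2.6}$$

For a max gate whose two values differ, the term chosen for the larger value must contain variable $i$. This proves the claim for max gates.

For a sum gate we may assume $S(x)\ge S(x')$ and $S(x)>0$. Put $\delta=1-S(x')/S(x)$. Satisfied terms without variable $i$ stay satisfied and no weight is negative, so $\delta\le\kappa(x,i)$. If $\delta>1/2$, expression 2.6 exceeds 1. Otherwise the logarithms of the two outputs are normal with variance $\varepsilon^2$, and their means differ by $-\ln(1-\delta)\le2\delta$. Their distance is at most $2\delta/(\varepsilon\sqrt{2\pi})\le\delta/\varepsilon$.

Distinct top gates have independent noise. Hence $|P_\omega(x)-P_\omega(x')|$ is at most the sum of expression 2.6 over the top gates.

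*Step 4. Averaging.* Draw $(x,x')$ as in the theorem, let $i$ be the changed variable, and draw $\omega$ conditioned on $i\in J$. For every nonnegative function $F$,

$$\mathbb E\,F(x,i,\omega)=\frac1{pm}\,\mathbb E_{z,\omega}\sum_{i\in J:\ z_i=0}F(z,i,\omega).\tag{2.7}$$

On the right, $z$ is uniform of weight $m-1$, and $\omega$ is independent and unconditioned. The same identity holds for $x'$, with weight $m$ and $z_i=1$.

Each of these two weight classes contains at least $2^n/(n+1)$ inputs, and the sum in equation 2.7 has at most $m$ terms. By equation 2.4, replacing $P$ by $\bar P_J$ therefore costs at most $1/(p(n+1))=1/(2pm)$ in expectation at each endpoint. Applying equations 2.5 to 2.7 to two gates and two endpoints, we obtain

$$\mathbb E\,|P(x)-P(x')|\le\frac1{pm}+\frac{4\tau_d}{\varepsilon pm}\le\frac{5\tau_d}{\varepsilon pm}.$$

Finally, $\tau_d/p=2(200D/\eta)^{d-1}$, and $D/\eta\le c_0(2t+\sqrt t/\varepsilon)=O(L)$. ∎

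**Proof of Corollary 1.** The averages of $P$ at weights $a$ and $b$ differ by at least $1/3$. By theorem 1 they differ by at most $\sum_{j=a}^{b-1}K/(j+1)\le K\ln(b/a)$. For majority, theorem 1 at $a=(n-1)/2$ gives $K\ge n/6$.

The lower endpoint of a uniformly random edge of the cube has a binomial weight $a$ with parameters $n-1$ and $1/2$. Both $1/(a+1)$ and $1/(n-a)$ have expectation at most $2/n$. Writing $X^i$ for $X$ with bit $i$ flipped, we get

$$\sum_{i=1}^n\mathbb E\,|P(X)-P(X^i)|\le4K.\tag{2.8}$$

For parity this gives $K\ge n/12$. For either function it follows that $L\ge(\varepsilon n)^{1/(d-1)}/(12c^2)$. One of $\lambda$ and $\sqrt\lambda/\varepsilon$ is at least $L/2$, so $\lambda=\Omega(H)$. ∎

**Proof of Corollary 2.** By equation 2.8, the Fourier coefficients of $P$ satisfy

$$\sum_I|I|\,\hat P(I)^2=\tfrac14\sum_i\mathbb E\,(P(X)-P(X^i))^2\le K.$$

The squares of the coefficients of degree above $2K/\gamma$ thus sum to at most $\gamma/2$. Following Linial, Mansour, and Nisan (1993), estimate the remaining $n^{O(1+K/\gamma)}$ coefficients by sample averages, to total squared error $\gamma/2$. These averages are unbiased, because the response to $X$ has conditional mean $P(X)$. ∎

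## 3 Noisy Sums and Comparisons Attain the Lower Bound

Neither max gates nor unusual activation functions are needed to match the bound on discrimination.

**Theorem 2.** *Let $t\ge16$, $d\ge1$, and $\Lambda=\frac14\max\{t,\sqrt t/\varepsilon\}$. Suppose that $1\le a<b\le n$ are integers with*

$$\ln(b/a)\ge2\varepsilon/\Lambda^{d-1}.$$

*Then some positive circuit with gain noise $\varepsilon$, depth at most $d$, and size at most $202n^4e^t$ discriminates $a$ from $b$. It uses only sums with weights 0 and 1, each compared with a constant.*

**Remark 2.** If $s$ is at least a sufficiently large constant times $n^8$, the choice $t=\ln(s/(202n^4))$ gives $\Lambda=\Theta(L)$. In this range the necessary condition on $\ln(b/a)$ in corollary 1 and the sufficient condition in theorem 2 agree up to a factor $O(1)^d$.

**Corollary 3.** *For odd $n\ge3$ and $d\ge2$, the minimal size of a positive circuit with gain noise $\varepsilon$ and depth at most $d$ for majority lies between $e^{\Omega(H)}/(2n)$ and $O(n^4e^{16H})$. For fixed $d$, polynomial size is possible if and only if*

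$$\varepsilon=O\big(n^{-1/d}(\log n)^{(d-1)/(2d)}\big).$$

**Proof of Theorem 2.** We amplify a difference in population activity, in the spirit of the circuits for approximate majority of O'Donnell and Wimmer (2007) and Amano (2009). Say that a population of bits has *gap $\beta$ about $\theta$* if its number $N$ of ones is at least $\theta e^\beta$ for one of the two classes of inputs and at most $\theta e^{-\beta}$ for the other. The input bits have gap $\beta_0=\frac12\ln(b/a)\ge1/(2n)$ about $\sqrt{ab}$.

While $\beta<\varepsilon$, we add a level of $M=\lceil200n^3e^t\rceil$ bits. Given the preceding level, they will be independent, and each will be 1 with probability $\psi(N)$. Here $\psi$ is strictly monotone and satisfies

$$\psi(\theta)\ge e^{-t},\qquad|\ln\psi(\theta e^{\pm\beta})-\ln\psi(\theta)|\ge2\Lambda\beta.\tag{3.1}$$

If $\sqrt t/\varepsilon\ge t$, each new bit tests whether $e^{\varepsilon Z}N\ge\theta e^{\varepsilon\sqrt t}$. With $\bar\Phi$ the upper tail of the standard normal law, we have $\psi(\theta e^u)=\bar\Phi(\sqrt t-u/\varepsilon)$. Now $\bar\Phi(\sqrt t)\ge\varphi(\sqrt t+1)\ge e^{-t}$. Moreover $-(\ln\bar\Phi)'(z)\ge z\ge\sqrt t/2$ for $z\ge\sqrt t-1$. This gives equation 3.1.

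If $\sqrt t/\varepsilon<t$, connect each old bit to each new gate independently with probability $1-e^{-t/\theta}$. The new bit tests whether its sum is zero, an event that the gain cannot change. Over the random wiring, $\psi(N)=e^{-tN/\theta}$. Equation 3.1 follows from $e^\beta-1\ge1-e^{-\beta}\ge\beta/2$.

Put $\theta'=M\psi(\theta)\ge200n^3$ and $\beta'=\min\{\Lambda\beta,\varepsilon\}$, so that $1/(2n)\le\beta'\le1/2$. The expected new count is at least $\theta'e^{2\beta'}$ for one class and at most $\theta'e^{-2\beta'}$ for the other. By Chernoff's bound, a given input violates the new gap $\beta'$ about $\theta'$ with probability at most

$$\exp(-\beta'^2\theta'/9)\le e^{-5n}.$$

By hypothesis, at most $d-1$ levels bring the gap to at least $\varepsilon$. Since $\Lambda\ge4$, at most $n$ levels are used. In the first construction, each input thus fails with probability at most $ne^{-5n}$. In the second, $2^nne^{-5n}<1$, so one fixed wiring succeeds for all inputs.

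A final sum gate, compared with the current $\theta$, identifies the class with error at most $\bar\Phi(1)<0.16$. The total error is below $1/3$, and the size is at most $nM+1$. ∎

**Proof of Corollary 3.** The lower bound is corollary 1. For $a=(n-1)/2$ and $b=a+1$ we have $\ln(b/a)\ge2/n$. The choice $t=16\max\{1,H\}$ gives $\Lambda\ge(\varepsilon n)^{1/(d-1)}$, so theorem 2 applies. For fixed $d$, the condition $H=O(\log n)$ is equivalent to the stated bound on $\varepsilon$. ∎

## 4 A Perfect $k$-Winner-Take-All Gate at the Output Does Not Restore Parity

So far the count inside a $k$-WTA gate was noisy. This assumption is needed for theorem 1, since a gate that counts exactly can compute majority. But an exact final count does not recover the power of signed weights.

A *perfect readout* is a noise-free test $\sum_jF_j(u_j,v_j)\ge0$, where the $u_j,v_j$ are nodes and the $F_j$ are finitely many real Borel functions of either sign. Each output of an ideal $k$-WTA gate is such a test, since it asks whether fewer than $k$ of the comparisons $u_j>u_i$ hold.

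**Theorem 3.** *Suppose that a positive circuit with gain noise $\varepsilon$, size at most $s$, and depth at most $d\ge1$, followed by a perfect readout, agrees with parity with probability at least $2/3$ on a uniformly random input. Then $n\le\lambda\,(c'L)^d$ for an absolute constant $c'$.*

**Remark 3.** The case $d=1$ contains the architecture of theorem 2 of Maass (2000): one ideal $k$-WTA gate applied to positive weighted sums. Without noise, $n+1$ sums suffice for parity. With gain noise in the sums alone, one needs at least $\exp(\Omega(\min\{\sqrt n,(\varepsilon n)^{2/3}\}))/(2n)$ of them.

**Proof of Theorem 3.** Aspnes, Beigel, Furst, and Rudich (1994) proved that the sign of a polynomial of degree at most $r<m$ in $m$ bits differs from parity on at least $\sum_{i\le(m-r-1)/2}\binom mi$ inputs. This is a fraction of at least $\frac12-\frac{r+1}{2\sqrt m}$. The same holds for the complement of parity.

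Apply lemma 3 with $h=d$ and $t=\lceil\ln(100s)\rceil=O(\lambda)$. Replacing all gates by their functions $\hat g$ changes the error probability by at most $0.02$. Once $\omega$ and the variables outside $J$ are fixed, each $F_j$ is a decision tree of depth at most $2D$. So the readout is the sign of a polynomial of degree at most $2D$ on $J$, after a small shift that removes ties.

Suppose that $pn\ge1800D^2$. With probability at least $0.99$ we have $|J|\ge900D^2$, and then the readout errs on a fraction of at least $0.45$ of the subcube. The original error is thus at least $0.99\cdot0.45-0.02>1/3$, a contradiction. Hence

$$n<1800D^2/p=1800D\,(200D/\eta)^d.$$

Since $D=O(\lambda)$ and $D/\eta=O(L)$, the theorem follows. ∎

## 5 Noisy Positive Circuits of Polynomial Size and Constant Depth Compute Exactly $\mathrm{AC}^0$

The loss is not confined to majority and parity. All circuit families in this section are nonuniform.

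**Theorem 4.** *Assume that $(\log n)^{-O(1)}\le\varepsilon(n)\le1/2$. A family of boolean functions is computed by positive circuits with gain noise $\varepsilon(n)$, polynomial size, and constant depth if and only if it belongs to $\mathrm{AC}^0$.*

**Proof.** An OR gate tests whether a sum is nonzero, and negations can be placed in synapses. This gives one direction.

For the converse we use two known facts about $\mathrm{AC}^0$ circuits. They can add polylogarithmically many integers of $O(\log n)$ bits (see Vollmer, 1999). They can also distinguish strings with at least 55% ones from strings with at most 45% ones (Ajtai & Ben-Or, 1984).

It suffices to construct a random circuit of polynomial size and constant depth whose acceptance probability is $P(x)+o(1)$, uniformly in $x$. By Chernoff's bound and a union bound, some $O(n)$ samples of this circuit then have the property that at least 55% of them are correct on each input. The second fact combines their answers.

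We maintain the following invariant. For each random seed, every simulated node takes its value in a list of polynomial length, and it has one indicator wire for each entry. The list may depend on the seed but not on the input.

Merge the synapses of a gate that read the same pair of nodes, and form the conjunctions of the indicators of each pair. The gate then has to process either $S=\sum_{j\le N}w_jz_j$ or $W=\max_{j\le N}w_jz_j$. Here $N$ is polynomial, the $z_j$ are available bits, and the $w_j$ are positive constants. The indicators for the value of $W$ are computable in $\mathrm{AC}^0$, which takes care of max gates. A sum gate outputs 0 if $W=0$. Otherwise $1\le S/W\le N$, and we proceed in three steps with fresh randomness. Let $b$ be a large constant integer, and put $R=\ln N+b\ln n$.

*Step 1. A coin that measures $\ln S$.* We use the minimum of exponential variables, as in Cohen (1997). Let the $E_j$ be independent exponential variables of mean 1. Then $E=\min\{E_j/w_j:z_j=1\}$ is exponential with rate $S$. With $\gamma_0$ denoting Euler's constant,

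$$-\ln(EW)-\gamma_0=\ln(S/W)+\xi,$$

where $\xi$ has a fixed law with mean 0 and $\Pr[|\xi|>r]=O(e^{-r})$. Let the coin show 1 if this quantity exceeds an independent uniform number in $[-R,R]$. If $\nu$ is its bias, then $2R\nu-R$ is the expectation of the quantity clipped to $[-R,R]$. Therefore

$$2R\nu-R=\ln(S/W)+O(n^{-b}).$$

For a fixed seed and each possible $W$, the coin is an OR of some of the $z_j$. So it is computable in $\mathrm{AC}^0$.

*Step 2. The gain.* Apply lemma 2 to independent copies of this coin to obtain $r=\lceil8R^2/\varepsilon^2\rceil$ samples $G_i$ from $\mathcal N(\nu,1)$. The number $r$ is polylogarithmic. Include in the seed an independent centered normal variable $G'$ of variance $\varepsilon^2-4R^2/r\ge\varepsilon^2/2$. The logarithm of

$$W\exp\Big(\frac{2R}{r}\sum_{i=1}^rG_i-R+G'\Big)\tag{5.1}$$

is normal with variance $\varepsilon^2$ and mean $\ln S+O(n^{-b})$. Its law is thus within total variation distance $O(n^{-b}/\varepsilon)$ of the desired one.

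*Step 3. Discretization.* Replace $G_i$ by 0 if $|G_i|>n$, or if its sampler needs more than a suitable constant times $\ln n$ tosses. Each replacement has probability $O(n^{-b})$. Round the remaining samples to multiples of $n^{-b}$. This shifts the exponent in expression 5.1 by at most $2Rn^{-b}$. Since $G'$ is independent of the shift, the law changes by only $O(Rn^{-b}/\varepsilon)$ in total variation.

For a fixed seed, each rounded sample is a number of $O(\log n)$ bits that depends on $O(\log n)$ coin bits. It can be read from a table of polynomial size. The sum of the rounded samples is computable in $\mathrm{AC}^0$ and has polynomially many possible values. Together with $W$ it determines expression 5.1, so the invariant is preserved.

Conditionally on all earlier gates, each gate is simulated within total variation distance $n^{-b}(\log n)^{O(1)}$. For large $b$, the sum of these errors over all gates is $o(1)$. The number of levels is constant, so the simulation has polynomial size and constant depth. ∎

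## 6 Conclusions

With exact arithmetic, competition compensates for the absence of negative weights. With independent gain noise in every sum, it does not. Any fixed amount of such noise leaves signed threshold circuits intact, but it reduces positive circuits of polynomial size and constant depth to $\mathrm{AC}^0$, whatever their activation functions are.

The loss has a sharp quantitative form. Once the size $s$ exceeds a fixed polynomial in $n$, each additional level improves the attainable Weber fraction by a factor of order $\log s+\sqrt{\log s}/\varepsilon$. More neurons therefore buy very little precision, whereas more levels buy it exponentially.

These conclusions depend on where the noise enters. They do not cover circuits in which excitation and inhibition cancel before the gain acts, in which large populations are counted exactly at internal levels, or in which noise is confined to individual synapses. This suggests a computational role for precisely matched inhibition: it lets a shallow circuit resolve small differences between large sums, which noisy competition among positive sums can do only at exponential cost.
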